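\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbb H}
\newcommand{\bK}{\mathbb K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dynamic programming for stochastic systems with Poisson jumps under
partial information: the Bellman equation and the dimension of the state}
\author{Claude}
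\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we develop dynamic programming for controls adapted to an
arbitrary subfiltration of a Brownian--Poisson filtration. For Lipschitz
forward systems with a compact control domain, the value function is the unique
viscosity solution of linear growth of a Bellman equation on a space of random
variables. The diffusion and the jumps may be controlled. For stable fully
coupled forward-backward systems, the optimal cost is given by a largest
subsolution. We then determine when the state can be made finite-dimensional,
for smooth autonomous forward systems with control-affine drift and
bracket-generating Brownian noise. The answer depends on one index
$\kappa\in\{0,1,\dots,n+1,\infty\}$, computed from Lie brackets, where $n$ is
the dimension of the system. If $\kappa=\infty$, an exact $n$-dimensional state
serves every subfiltration. Otherwise an $N$-dimensional state evaluates all
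future controls with error $O(N^{-\kappa})$, uniformly in the subfiltration.
For a small information delay and a generic cost, no continuous
$N$-dimensional statistic achieves a better order.
\end{abstract}

\section{Introduction}

A controller often knows only part of the noise that drives a system. A general
model for this situation requires the control to be adapted to a given
subfiltration $\cE_t\subseteq\cF_t$. No observation equation is specified. News
about the past may arrive late, as it does for the delayed filtration
$\cE_t=\cF_{(t-\delta)^+}$.

Of the two classical methods of stochastic control, the maximum principle has
been the one used for this model. Baghery and {\O}ksendal \cite{BaOk} proved it
for forward systems with jumps, and Meng \cite{Meng} for fully coupled
forward-backward systems with jumps. Their sufficient conditions need a convex
Hamiltonian. The reason given for this choice of method is that a general
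subfiltration rules out dynamic programming and the Hamilton--Jacobi--Bellman
equation. Our purpose is to find out how far this is true.

Several special cases are understood. For a classical observation process there
are Bellman equations for the filter; see \cite{GoSw,BCFP}. Saporito and Zhang
\cite{SaZh} derived a master equation for delayed information. Jacka and Vidmar
\cite{JaVi} proved an abstract Bellman principle for general information flows.
Zhou, Touzi and Zhang \cite{ZTZ} obtained a comparison principle on a space of
processes for Brownian mean-field control. For linear systems with additive
noise, a delay can be removed by a finite-dimensional predictor \cite{Kl,Ar}.

In this paper, we prove two theorems. The first, Theorem \ref{thm:hjb}, shows
that every subfiltration has a Bellman equation. Its state is the random
variable $x_t$ itself, or the pair $(x_t,y_t)$ for a forward-backward system.
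The coefficients are Lipschitz and may be random and degenerate, and all of them
may depend on the control. For forward systems we obtain existence and
comparison. For stable forward-backward systems we obtain the same for each
bound on the integrand of the backward equation. The original problem, which has
no such bound, is characterized by a largest subsolution. Example
\ref{exa:local} shows that comparison fails if one tests the equation only with
the pointwise conditional Hamiltonians suggested by the maximum principle.

The second, Theorem \ref{thm:dim}, is our main result. It concerns smooth
autonomous forward systems in $\R^n$ with control-affine drift and
bracket-generating Brownian noise. Bracket the control vector fields repeatedly
with the drift, and let $\kappa$ be the length of the first bracket that fails to
commute with the noise. Put $\kappa=0$ if the noise is controlled. Then
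$\kappa\le n+1$ or $\kappa=\infty$, and the following holds.
\begin{itemize}
\item If $\kappa=\infty$, the trajectory of the noiseless system is an exact
state for every subfiltration and every cost.
\item If $1\le\kappa<\infty$, a state of dimension $N$ achieves the error
$O(N^{-\kappa})$ for all subfiltrations at once. This order is optimal already
for a small delay and a generic cost.
\item If $\kappa=0$, then for a small delay and a generic cost the error stays
bounded away from zero, however large $N$ is.
\end{itemize}
Within this class, exact finite-dimensional dynamic programming is therefore
available for all subfiltrations and costs if and only if $\kappa=\infty$. The
error measures how well the state determines the cost of every future control,
in the spirit of the approximate information states of \cite{SSSM}. We do not
claim a lower bound for the loss of the best controller with finite memory.

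Some of our tools are borrowed. Treating the integrand of a backward equation as
a control goes back to Ma and Yong \cite{MaYo}; see also \cite{KMZ}. The closest
predecessor of Theorem \ref{thm:hjb} is \cite{ZTZ}, from which we take the idea
of avoiding the Crandall--Ishii lemma by optimizing over controls inside a test
function. Here martingale representation turns that optimization into a
semijet, and this accommodates jumps and arbitrary subfiltrations. Lie algebraic
criteria are classical in the decomposition of deterministic systems \cite{Kr}
and in the theory of finite-dimensional filters \cite{CMM}. Our upper bound uses
chronological expansions \cite{AgSa}. Our lower bound uses the Borsuk--Ulam
argument from the theory of nonlinear widths \cite{St,DHM}.

Section 2 fixes the problem and the assumptions. The Bellman equation is treated
in Section 3 and the dimension of the state in Section 4. For moment estimates
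and differentiable flows of equations with jumps we refer to \cite{Ku}.

\section{Statement of the optimal control problem}

Let $B$ be a $d$-dimensional Brownian motion. Let $\tilde\mu(de,dt)$ be an
independent compensated Poisson random measure on a Borel set
$\mathscr Z\subseteq\R$, with finite characteristic measure $\pi$. Let
$(\cF_t)_{t\le T}$ be their augmented natural filtration, and let
$\cE=(\cE_t)$ be any complete subfiltration. We use the following notation.
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. In $L^2$ we write $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$. We put $E_t=E[\,\cdot\,|\cF_t]$.
\item $\mathcal R^j=\R^{j\times d}\times L^2(\pi;\R^j)$. For a process
$G=(g,\sigma)$ with values in $\mathcal R^j$, we write
$G\,dM=g\,dB+\int_{\mathscr Z}\sigma(e)\tilde\mu(de,dt)$.
\item $\cD X$ is the integrand in the martingale representation of $X$. Thus,
for $X\in L^2(\cF_s)$ and $t\le s$,
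\begin{equation}\label{eq:rep}
X=E_tX+\int_t^s\cD_rX\,dM_r,\qquad
\|X\|^2=\|E_tX\|^2+\int_t^s\|\cD_rX\|^2dr .
\end{equation}
\end{itemize}
States are evaluated at their left limits inside stochastic integrals. The
constant $C$ may change from line to line.

An \emph{admissible control} is an $\cE$-predictable process $u$ with values in a
nonempty compact set $U\subset\R^k$. As in \cite{Meng}, the state
$(x,y,\zeta)$ takes values in $\R^n\times\R^m\times\mathcal R^m$ and solves
\begin{equation}\label{eq:fb}
\left\{\begin{aligned}
dx_t&=b(t,x_t,y_t,\zeta_t,u_t)\,dt+(g,\sigma)(t,x_t,y_t,\zeta_t,u_t)\,dM_t,\\
dy_t&=-f(t,x_t,y_t,\zeta_t,u_t)\,dt+\zeta_t\,dM_t,
\end{aligned}\right.
\end{equation}
with given $x_0\in\R^n$ and $y_T=\xi\in L^2(\cF_T)$. The problem is to minimize
\begin{equation}\label{eq:cost}
J(u)=E\Big[\int_0^Tl(t,x_t,y_t,\zeta_t,u_t)\,dt+\phi(x_T)\Big]+\chi(y_0).
\end{equation}
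The case $m=0$ is that of a forward system. In Section 3 we assume the
following.

\medskip\noindent
$(H_1)$ The functions $b,(g,\sigma),f,l$ are $\cF$-predictable, continuous in the
control, uniformly Lipschitz in $(x,y,\zeta)$, and bounded at $(x,y,\zeta)=0$.
The functions $\phi$ and $\chi$ are Lipschitz. Both $l$ and $\phi$ are bounded
below.

\medskip\noindent
$(H_2)$ For every admissible $u$, the system \eqref{eq:fb} has a square
integrable solution. There is a constant $C$, independent of $u$, such that every
square integrable solution $(x',y',\zeta')$ with the same $u$ and $x_0$ and with
terminal value $\xi'$ satisfies
\[
\sup_{t\le T}\|(x_t,y_t)-(x'_t,y'_t)\|^2+\int_0^T\|\zeta_t-\zeta'_t\|^2dt
\le C\|\xi-\xi'\|^2 .
\]

Condition $(H_2)$ is the usual stability estimate. It is automatic for forward
and decoupled systems, and it holds under monotonicity conditions as in
\cite{Wu}, taken uniformly in $u$. It yields a constant $K$ such that the costs
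of the two solutions differ by at most $K\|\xi-\xi'\|$. We fix such a $K$.

\section{A Partial Information Bellman Equation}

Put $\bH_t=L^2(\cF_t;\R^{n+m})$, $\bK_t=L^2(\cF_t;\mathcal R^{n+m})$ and
$\Lambda=\{(t,X):t\le T,\ X\in\bH_t\}$. The set $\Lambda$ is closed in
$[0,T]\times\bH_T$. We run both equations in \eqref{eq:fb} forward and regard
$\zeta$ as a second control. For $0<R\le\infty$, let
\[
A^R_t=L^2(\cE_t;U)\times\{\zeta\in L^2(\cF_t;\mathcal R^m):\|\zeta\|\le R\}.
\]
An \emph{$R$-control} is a pair $\alpha=(u,\zeta)$, where $u$ is admissible,
$\zeta$ is $\cF$-predictable and square integrable, and $\alpha_t\in A_t^R$ for
all $t$. For $X=(x,y)$, set
\[
F=(b,-f),\qquad G=((g,\sigma),\zeta),\qquad L=E\,l,\qquad
\Phi(X)=E\phi(x)+K\|y-\xi\| .
\]
Then $F,G,L$ are functions of $(t,X,\alpha)$ with values in $\bH_t,\bK_t,\R$.
They are uniformly Lipschitz in $X$. For $R<\infty$ they are bounded by
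$C_R(1+\|X\|)$. Given $(t,X)\in\Lambda$, let $X^\alpha$ solve
$dX^\alpha=F\,dr+G\,dM$ with $X_t^\alpha=X$, and define
\[
V^R(t,X)=\inf_{R\text{-controls }\alpha}
\Big\{\int_t^TL(r,X_r^\alpha,\alpha_r)\,dr+\Phi(X_T^\alpha)\Big\}.
\]
Two lemmas prepare the theorem.

\begin{lem}\label{lem:dpp}\textbf{(Dynamic Programming)}
For $R\le\infty$ and $t\le s\le T$,
\begin{equation}\label{eq:dpp}
V^R(t,X)=\inf_\alpha\Big\{\int_t^sL(r,X_r^\alpha,\alpha_r)\,dr
+V^R(s,X_s^\alpha)\Big\}.
\end{equation}
For $R<\infty$ the following also hold.

(i) $V^R$ is continuous on $\Lambda$, Lipschitz in $X$, and of linear growth.

(ii) Let $\gamma(r,\alpha)$ be Borel in $r$, continuous in $\alpha\in A_T^R$, and
bounded in absolute value by an integrable function of $r$. Then
\[
\inf_{R\text{-controls}}\int_t^s\gamma(r,\alpha_r)\,dr
=\int_t^s\inf_{\alpha\in A_r^R}\gamma(r,\alpha)\,dr .
\]

(iii) Fix $(t,X)$ and let $s=t+h$. Uniformly over $R$-controls,
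\[
\sup_{t\le r\le s}\|X^\alpha_r-X\|=O(h^{1/2}),\quad
\|E_tX^\alpha_s-X\|=O(h),\quad
\int_t^s\|\cD_rX_s^\alpha-G(r,X,\alpha_r)\|^2dr=O(h^2).
\]
\end{lem}

\begin{proof}
The restrictions of a control to $(t,s]$ and $(s,T]$ can be chosen independently.
Minimizing first over the second one gives \eqref{eq:dpp}. The first two
estimates in (iii) are standard. So is the estimate
$\|X_s^\alpha-X-\int_t^sG(r,X,\alpha_r)dM_r\|=O(h)$, which gives the third by
\eqref{eq:rep}. Lipschitz dependence on the initial value and \eqref{eq:dpp} give,
for $t\le s$,
\[
|V^R(t,X)-V^R(s,X')|\le C\|X-X'\|+C(1+\|X\|)(s-t)^{1/2}.
\]
This proves (i).

For (ii), note that $L^2(\cF_T)$ is separable. Hence $\cE_{r-}=\cE_r$ and
$\cF_{r-}=\cF_r$ outside a countable set of times. Consider the controls that
equal a fixed constant up to a rational time $r'$, and afterwards equal an
element of a countable dense subset of $A^R_{r'}$. They form a countable family
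whose values at $r$ are dense in $A^R_r$ for almost every $r$. The infimum on the
right is therefore measurable. Pasting members of this family over Borel sets
of times gives a control that attains it up to any $\eps>0$ at almost every $r$.
\end{proof}

The next lemma is a one-sided form of the Borwein--Preiss principle
\cite{BoPr}, of the kind used in \cite{Zh}.

\begin{lem}\label{lem:var}
Let $\Upsilon$ be lower semicontinuous and bounded below on a closed subset of
$[0,T]\times H$, where $H$ is a Hilbert space. Let $z_0$ be a point of this set
and let $\beta>0$. There are points $z_j\to\hat z$ in
$\{\Upsilon\le\Upsilon(z_0)\}$, with nondecreasing times, such that $\hat z$
minimizes
\[
\Upsilon(z)+\beta\sum_{j\ge0}2^{-j}|z-z_j|^2
\]
among the points whose time is at least that of $\hat z$.
\end{lem}

\begin{proof}
Let $\Upsilon_j$ be the displayed function with the sum stopped at $j$. Let $m_j$
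be its infimum over the points not earlier than $z_j$. Choose such a point
$z_{j+1}$ with
$\Upsilon_j(z_{j+1})\le\min\{\Upsilon_j(z_j),\,m_j+\beta8^{-j-1}\}$. Then
$\Upsilon(z_{j+1})\le\Upsilon(z_0)$, and
\[
m_j+\beta2^{-j-1}|z_{j+2}-z_{j+1}|^2\le\Upsilon_{j+1}(z_{j+2})
\le\Upsilon_j(z_{j+1})\le m_j+\beta8^{-j-1}.
\]
So $z_j$ converges to some $\hat z$. Lower semicontinuity gives
$\Upsilon_i(\hat z)\le\lim_jm_j$ for every $i$. This limit is at most the value
of the displayed function at any point not earlier than $\hat z$.
\end{proof}

For $p\in\bH_r$ and a function $Q:\bK_T\to\R$, define the Hamiltonian
\[
\cH^R(r,X,p,Q)=\inf_{\alpha\in A_r^R}
\big\{\langle p,F(r,X,\alpha)\rangle+Q(G(r,X,\alpha))+L(r,X,\alpha)\big\}.
\]
The Bellman equation is $\cH^R=0$. Here $p$ stands for the gradient in the
directions known at time $r$. The function $Q$ describes the response to the
passage of time and to new noise. The subfiltration enters only through $A_r^R$.

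\begin{defn}
Let $w:\Lambda\to\R$, $(t,X)\in\Lambda$ and $t<T$. Let $p\in\bH_t$, and let
$Q_r(G)$ be measurable in $r$, with $|Q_r(0)|\le C$ and
$|Q_r(G)-Q_r(G')|\le C(1+\|G\|+\|G'\|)\|G-G'\|$. We call $(p,Q)$ a \emph{subjet}
of $w$ at $(t,X)$ if, for $s\ge t$ and $X'\in\bH_s$,
\begin{equation}\label{eq:jet}
w(s,X')\ge w(t,X)+\langle p,X'-X\rangle+\int_t^sQ_r(\cD_rX')\,dr-o(\rho)
\end{equation}
as $\rho=s-t+\|E_tX'-X\|+\|X'-X\|^2\to0$. We call $(p,Q)$ a \emph{superjet} of
$w$ if $(-p,-Q)$ is a subjet of $-w$.

Let $R<\infty$ and $|w(t,X)|\le C(1+\|X\|)$. We call $w$ a \emph{viscosity
supersolution} if it is lower semicontinuous, $w(T,\cdot)\ge\Phi$, and every
subjet satisfies
\[
\liminf_{h\downarrow0}\frac1h\int_t^{t+h}\cH^R(r,X,p,Q_r)\,dr\le0 .
\]
We call $w$ a \emph{viscosity subsolution} if it is upper semicontinuous,
$w(T,\cdot)\le\Phi$, and for every superjet the upper limit of the same average
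is nonnegative. A \emph{viscosity solution} has both properties.
\end{defn}

The time average is needed because neither the coefficients nor $\cE$ are
assumed continuous in time.

\begin{thm}\label{thm:hjb}\textbf{(The Bellman Equation)}
Assume $(H_1)$ and $(H_2)$, and let $\cE$ be any subfiltration.

(i) For $R<\infty$, the function $V^R$ is a viscosity solution of $\cH^R=0$.
Every subsolution $\underline w$ and every supersolution $\overline w$ satisfy
$\underline w\le V^R\le\overline w$. In particular the solution is unique.

(ii) We have $V^\infty=\inf_{R<\infty}V^R$, and $V^\infty$ is the largest function
that is a subsolution for every finite $R$. Moreover,
\begin{equation}\label{eq:value}
\inf_uJ(u)=\inf_{y\in\R^m}\{V^\infty(0,(x_0,y))+\chi(y)\}.
\end{equation}
For a forward system, $V^R$ does not depend on $R$, so (i) characterizes the
value itself.
\end{thm}

\begin{proof}
In Steps 1--3 we fix $R<\infty$ and omit it from the notation.

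\emph{Step 1: $V$ is a solution.} Insert $X'=X^\alpha_{t+h}$ in \eqref{eq:jet}. By
Lemma \ref{lem:dpp}(iii), $\rho=O(h)$ uniformly in $\alpha$. The same lemma and
the Cauchy--Schwarz inequality give
\begin{align*}
&\langle p,X'-X\rangle+\int_t^{t+h}\big[Q_r(\cD_rX')+L(r,X_r^\alpha,\alpha_r)\big]dr\\
&\qquad=\int_t^{t+h}\big[\langle p,F\rangle+Q_r(G)+L\big](r,X,\alpha_r)\,dr+O(h^{3/2}).
\end{align*}
Take the infimum over $\alpha$, and use \eqref{eq:dpp} and Lemma
\ref{lem:dpp}(ii). For a subjet of $V$ we get $\int_t^{t+h}\cH\,dr\le o(h)$. For a
superjet we get $\int_t^{t+h}\cH\,dr\ge-o(h)$.

\emph{Step 2: every supersolution $w$ dominates $V$.} Suppose that
$w(t_0,X_0)<V(t_0,X_0)$. For $X,Y\in\bH_t$ put
\begin{gather*}
\Pi(X,Y)=\eps^{-1}\|X-Y\|^2+\eps(1+\|X\|^2+\|Y\|^2),\qquad\lambda(t)=e^{c(T-t)},\\
\Upsilon(t,X,Y)=w(t,Y)-V(t,X)+\lambda(t)\Pi(X,Y).
\end{gather*}
The constant $c$ is specified below and does not depend on $\eps$. The function
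$\Upsilon$ is lower semicontinuous and bounded below, and its sublevel sets are
bounded. Since $\Phi$ is Lipschitz, $\Upsilon(T,\cdot,\cdot)\ge-C\eps$. Fix
$\eps$ so small that $\Upsilon(t_0,X_0,X_0)<-C\eps$.

Apply Lemma \ref{lem:var} with $z_0=(t_0,X_0,X_0)$, and write $\hat z=(t,X,Y)$.
Then $t<T$. Let $\Xi$ be $\lambda\Pi$ plus the perturbation in that lemma. For
$s\ge t$ and $X',Y'\in\bH_s$,
\begin{equation}\label{eq:min}
w(s,Y')\ge w(t,Y)+V(s,X')-V(t,X)-\Xi(s,X',Y')+\Xi(t,X,Y).
\end{equation}
Let $\Xi_t,p_X,p_Y$ be the partial derivatives of $\Xi$ at $\hat z$. The times of
the points $z_j$ are at most $t$, so $p_X,p_Y\in\bH_t$. The quadratic part of
$\Xi(t,\cdot,\cdot)$ is
\[
q(Z,Z')=\lambda(t)\eps^{-1}\|Z-Z'\|^2
+(\lambda(t)\eps+2\beta)(\|Z\|^2+\|Z'\|^2).
\]
We use the same formula for $Z,Z'\in\bK_T$. By \eqref{eq:rep},
\[
q(X'-X,Y'-Y)=q(E_tX'-X,E_tY'-Y)+\int_t^sq(\cD_rX',\cD_rY')\,dr .
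\]

Now take $X'=X_s^\alpha$ in \eqref{eq:min}, and let $h=s-t$ and
$\rho=h+\|E_tY'-Y\|+\|Y'-Y\|^2$. The first term on the right of the last display
is $O(\rho^2)$. Replacing $\cD_rX'$ by $G(r,X,\alpha_r)$ in the second term costs
$O(h\rho^{1/2})$, by Lemma \ref{lem:dpp}(iii). The remaining Taylor errors of
$\Xi$ have the same bound. By \eqref{eq:dpp},
$V(s,X')-V(t,X)\ge-\int_t^sL(r,X,\alpha_r)dr-O(h^{3/2})$. Hence, uniformly in
$\alpha$,
\[
w(s,Y')\ge w(t,Y)-\langle p_Y,Y'-Y\rangle
-\int_t^s\gamma(r,\alpha_r,\cD_rY')\,dr-o(\rho),
\]
where
\[
\gamma(r,\alpha,G')=\Xi_t+\langle p_X,F(r,X,\alpha)\rangle+L(r,X,\alpha)
+q(G(r,X,\alpha),G').
\]
Set $Q_r(G')=-\inf_{\alpha\in A_r}\gamma(r,\alpha,G')$. This function has the
growth and continuity required of a jet. Taking the supremum over controls and
using Lemma \ref{lem:dpp}(ii), we see that $(-p_Y,Q)$ is a subjet of $w$ at
$(t,Y)$.

Let $\alpha\in A_r$, and suppress the arguments $r$ and $\alpha$. Using this same
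$\alpha$ in the definition of $Q_r$ gives
\begin{align*}
&-\langle p_Y,F(Y)\rangle+Q_r(G(Y))+L(Y)\\
&\qquad\ge-\Xi_t-\langle p_X,F(X)\rangle-\langle p_Y,F(Y)\rangle
-q(G(X),G(Y))-|L(X)-L(Y)|\\
&\qquad\ge(c-C_1)\lambda(t)\Pi(X,Y)-O(\beta).
\end{align*}
We used $\|X-Y\|\le\Pi(X,Y)$ and the fact that the points $z_j$ are bounded
independently of $\beta$. The constant $C_1$ depends only on the Lipschitz and
growth constants of $F,G,L$. Take $c=C_1+1$. For small $\beta$ we obtain
$\cH(r,Y,-p_Y,Q_r)\ge\eps/2$ for almost every $r>t$. This contradicts the
supersolution property.

\emph{Step 3: every subsolution $w$ is dominated by $V$.} Fix a control $\alpha$.
Consider the problem with action sets $\{\alpha_r\}$ and with costs $-L$ and
$-\Phi$. Its value is minus the cost of $\alpha$, and Lemma \ref{lem:dpp} holds
for it. The infimum defining $\cH$ is at most the value at $\alpha_r$, so $-w$ is
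a supersolution for this problem. By Step 2, $w$ is at most the cost of $\alpha$.
Since $\alpha$ is arbitrary, (i) follows.

\emph{Step 4: removal of the bound.} Replacing $\zeta_r$ by
$\zeta_r1_{\{\|\zeta_r\|\le R\}}$ and letting $R\to\infty$ shows that
$V^\infty=\inf_RV^R$. Thus $V^\infty$ is upper semicontinuous. It is bounded below
by $(H_1)$, so it has linear growth. Restrict the infimum in its dynamic
programming identity to $R$-controls. Step 1 then shows that it is a subsolution
for every finite $R$. By (i) it is the largest one.

A solution of \eqref{eq:fb} gives an $\infty$-control with $y_T=\xi$. So the right
side of \eqref{eq:value} is at most the left. Conversely, any $y$ and any
$\infty$-control $(u,\zeta)$ give a solution of \eqref{eq:fb} with terminal value
$\xi'=y_T$. Its cost plus $K\|\xi'-\xi\|$ is at least $J(u)$, by the choice of $K$.
This proves \eqref{eq:value}.
\end{proof}

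Call $Q$ \emph{local} if $Q_r(G)=E[q_r(\omega,G(\omega))]$ for some random function
$q_r$. It\^o's formula produces functions of this type. For a forward system and
a local $Q$, the minimization in $\cH$ is pointwise:
\[
\cH=E\min_{v\in U}E\big[\,p\cdot b+q_r(g,\sigma)+l\ \big|\ \cE_r\big].
\]
When $q_r$ is linear, this is the conditional Hamiltonian of the maximum
principle. The next example shows that local jets do not suffice.

\begin{exa}\label{exa:local}
Let $T=3$, $n=d=1$, $m=0$, $U=[-1,1]$, $\phi=0$, and
\[
dx_t=1_{(1,2]}(t)\,u_t\,dB_t,\qquad l(t,x,v)=1_{(2,3]}(t)\,v\sin x .
\]
Let $\cE_t$ be trivial for $t<2$. For $t\ge2$, let it be generated by the
functionals of $B|_{[0,2]}$ that are invariant under $B\mapsto-B$. Then
$V(2,X)=-E\,|E[\sin X|\cE_2]|$. Starting from $0$, every reachable $x_2$ is odd in
$B$. Hence $V(0,0)=0$.

Let $S=\operatorname{sgn}B_1$. Put $w=V$ for $t\ge2$, and
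\[
w(t,X)=\sup_\vartheta V\Big(2,X+S\int_{t\vee1}^2\vartheta_r\,dB_r\Big)
\qquad(t\le2),
\]
where $\vartheta$ runs over deterministic Borel functions with values $\pm1$.
This function is bounded and continuous. The supersolution inequality holds for
$t\ge2$ by Theorem \ref{thm:hjb}. It holds for $t<1$ because $w(\cdot,X)$ is
constant there. For $1\le t<s\le2$ we have
$w(s,X\pm S(B_s-B_t))\le w(t,X)$. So every subjet satisfies
\[
\int_t^s[Q_r(S)+Q_r(-S)]\,dr\le o(s-t),
\]
where the zero jump component is omitted. If $Q$ is local, the integrand equals
$Q_r(1)+Q_r(-1)$, which is at least $2\cH$. Thus $w$ passes the supersolution test
for all local jets. But $S\int_1^2\vartheta\,dB$ is even in $B$ and standard
normal. Therefore $w(0,0)=-E|\sin B_1|<V(0,0)$, and comparison fails.
\end{exa}

\section{A Partial Information Dimension Theorem}

We now ask whether the random variable $x_t$ can be replaced by finitely many
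numbers that the controller can compute. We consider the forward system
\begin{equation}\label{eq:fw}
dx_t=b(x_t,u_t)\,dt+\sum_{j=1}^dg_j(x_t,u_t)\,dB^j_t
+\int_{\mathscr Z}\sigma(x_{t-},u_t,e)\,\tilde\mu(de,dt).
\end{equation}
We write $x^u$ for its solution, so that $x^0$ corresponds to $u=0$. The
assumptions of this section are as follows.

\medskip\noindent
$(H_3)$ The set $U$ is compact and convex, and $0$ is an interior point. The
coefficients are deterministic, continuous in the control, smooth in $x$, and
bounded at $x=0$. Each $x$-derivative of positive order is uniformly bounded. The
drift has the form $b(x,v)=b(x,0)+\sum_{i=1}^kv^ib_i(x)$.

\medskip\noindent
$(H_4)$ The fields $g_j(\cdot,0)$ and their iterated Lie brackets span $\R^n$ at
every point.

\medskip
A \emph{cost} is a pair $(l(x,v),\phi(x))$ in the Banach space $\mathcal B$ of
functions that are bounded and continuous together with their $x$-derivatives up
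to order three.

We use $(H_4)$ through two classical facts. First, by Chow's theorem
\cite{AgSa}, the flows of the fields $g_j(\cdot,0)$ generate a group that acts
transitively on $\R^n$. Second, the law of $x_t^0$ has full support for $t>0$.
This follows from the support theorem \cite{StVa}, applied on the event that no
jump occurs.

For admissible $u$ and $v$, let $x$ be driven by $u$ up to time $t$ and by $v$
afterwards. Put
\[
J_t(u,v)=E\Big[\int_t^Tl(x_s,v_s)\,ds+\phi(x_T)\,\Big|\,\cE_t\Big].
\]

\begin{defn}
An \emph{$N$-dimensional statistic} is a family of maps $S_t(\omega,u)\in\R^N$
that are $\cE_t$-measurable in $\omega$ and continuous in the control history
$u\in L^2(0,t;U)$. Its \emph{error} is
\[
\sup_{t,u,u',v}E\big[\,|J_t(u,v)-J_t(u',v)|\,1_{\{S_t(u)=S_t(u')\}}\big],
\]
where $u,u',v$ are admissible. We denote by $e_N(\cE)$ the infimum of the errors
of all $N$-dimensional statistics.
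\end{defn}

A statistic may depend on the cost and on the subfiltration. Any state for
dynamic programming that depends continuously on the history is a statistic with
error zero. Indeed, such a state is updated from the controls and the
observations, and together with them it determines the conditional running and
terminal costs.

We next define the index. Vector fields are identified with first order
differential operators. It\^o's formula reads
$df(x_t)=\cL^{u_t}f\,dt+\cN^{u_t}f\,dM_t$, where $\cL^v$ is the generator and
\[
\cN^vf(x)=\Big(\big(\nabla f(x)\cdot g_j(x,v)\big)_{j\le d},\
f(x+\sigma(x,v,\cdot))-f(x)\Big)\in\mathcal R^1 .
\]
If $\cN^v$ depends on $v$, we put $\kappa=0$. Otherwise we write $\cN$ for it and
set
\[
\gamma_e(x)=x+\sigma(x,e),\qquad
b_0=b(\cdot,0)-\frac12\sum_j(\nabla g_j)g_j-\int\sigma(\cdot,e)\pi(de),\qquad
b^v=b_0+\sum_iv^ib_i .
\]
Then $\cL^v=b^v+\cA$, where
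$\cA f=\frac12\sum_jg_j^2f+\int(f\circ\gamma_e-f)\pi(de)$.

A smooth vector field $Z$ is a \emph{symmetry} if it commutes with $\cN$. This
means that
\[
[Z,g_j]=0\ \text{ for all }j,\qquad
(\nabla\gamma_e)Z=Z\circ\gamma_e\ \text{ for $\pi$-almost all }e .
\]
A symmetry also commutes with $\cA$. Define
\begin{equation}\label{eq:kappa}
Z_i^1=b_i,\qquad Z_i^{j+1}=[Z_i^j,b_0],\qquad
\kappa=\inf\{j\ge1:\text{ some }Z_i^j\text{ is not a symmetry}\}.
\end{equation}

The theorem rests on a topological lemma and an approximation lemma.

\begin{lem}\label{lem:bu}
Let $1\le q<q'$, and let $F:[-1,1]^{q'}\to\R^q$ be continuous. There is a point
$a$ with $F(a)=F(-a)$ and with at least $q'-q$ coordinates equal to $\pm1$.
\end{lem}

\begin{proof}
The points with at least $q'-q$ such coordinates form the $q$-skeleton of the
cube. This set is symmetric and $(q-1)$-connected. Extending over successive
hemispheres gives an odd continuous map from the $q$-sphere into it. Apply the
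Borsuk--Ulam theorem to the composition of this map with $F$.
\end{proof}

Suppose that $1\le\kappa<\infty$. Divide an interval
$[t_0,t_1]\subseteq[0,T]$ of length $\tau$ into blocks of length $h$. Let $u$ be
an admissible control that vanishes before $t_0$. On each block define
differential operators by $W^0=\mathrm{Id}$ and
\begin{equation}\label{eq:W}
\frac d{dt}W_t^{j+1}=W_t^jb^{u_t}-b_0W_t^j
=[W_t^j,b_0]+\sum_iu^i_tW^j_tb_i\qquad(0\le j<\kappa),
\end{equation}
with $W^{j+1}=0$ at the start of the block. Put $W=\sum_{j\le\kappa}W^j$.

By induction, $W^j$ is a linear combination of the words
$Z_{i_1}^{j_1}\cdots Z_{i_r}^{j_r}$ with $j_1+\dots+j_r=j$, and its coefficients
are $O(h^j)$. Let $q$ be the number of such formal words for $1\le j\le\kappa$.
Their coefficients solve a fixed system of $q$ ordinary differential equations
driven by $u$. The coefficient of the one-letter word $Z_i^\kappa$ is the
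$\kappa$-fold primitive of $u^i$ from the start of the block. We denote it by
$I_t^i$.

Let $\eta_t^u$ list the $q$ coefficients of every block. They are set to zero
before the block and frozen after it. Define $\hat x$ block by block, starting
from $\hat x_{t_0}=x^0_{t_0}$. On each block, let $\bar x$ solve \eqref{eq:fw} with
control $0$, starting from the current value of $\hat x$, and put
\[
\hat x_t=(W_t\,\id)(\bar x_t).
\]
Then $\hat x_t=\Theta_t(\eta_t^u)$, where the random function $\Theta_t$ is built
from the uncontrolled stochastic flow and does not depend on $u$.

\begin{lem}\label{lem:app}\textbf{(Approximation)}
Assume $(H_3)$ and $1\le\kappa<\infty$, and let $\cC_i=[\cN,Z_i^\kappa]$. For
$p\ge2$,
\begin{equation}\label{eq:app1}
\Big\|1\wedge\sup_{t_0\le t\le t_1}|\hat x_t-x_t^u|\Big\|_p\le C_ph^\kappa .
\end{equation}
For $\psi\in C_b^3(\R^n)$,
\begin{equation}\label{eq:app2}
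\Big\|\psi(\hat x_{t_1})-\psi(x^u_{t_1})
-\sum_i\int_{t_0}^{t_1}I^i_t\,\cC_i\psi(x^0_{t_0})\,dM_t\Big\|
\le C_\psi\,\tau^{3/4}h^\kappa .
\end{equation}
The constants do not depend on $\cE$, $u$, the interval or $h$.
\end{lem}

\begin{proof}
In this proof, $O(h^j)$ denotes a term bounded by $Ch^j$ times a fixed polynomial
in the norm of the space variable, uniformly in $e$.

The operators $b^v$ and $b_0$ are derivations. Induction in \eqref{eq:W} therefore
gives the product rule $W^j(ff')=\sum_{i=0}^jW^if\;W^{j-i}f'$. We deduce that
\begin{equation}\label{eq:mult}
Wf=f\circ(W\id)+O(h^{\kappa+1})
\end{equation}
for every smooth $f$ with polynomially bounded derivatives. Indeed, $W$ has order
at most $\kappa$. At a point $x$ we may therefore replace $f$ by its Taylor
polynomial $f_x$ of degree $\kappa$. By the product rule, $Wf_x(x)$ consists of
the terms of total weight at most $\kappa$ in the expansion of
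$f_x(x+\sum_{j=1}^\kappa W^j\id(x))$, where $W^j$ has weight $j$. The other terms
and the Taylor remainder are $O(h^{\kappa+1})$.

Every word in $W$, except the one-letter words $Z_i^\kappa$, is a product of
symmetries. Together with \eqref{eq:W}, this gives
\[
\dot Wf+\cL^0Wf=W\cL^uf+O(h^\kappa),\qquad
\cN Wf=W\cN f+\sum_iI^i\cC_if .
\]
Take $f=\id$, and apply It\^o's formula and \eqref{eq:mult}. We obtain
\begin{equation}\label{eq:hat}
d\hat x=\big[b(\hat x,u)+O(h^\kappa)\big]dt
+\Big[(g,\sigma)(\hat x)+\sum_iI^i\cC_i\id(\bar x)+O(h^{\kappa+1})\Big]dM,
\end{equation}
where the polynomial weights are evaluated at $\bar x$.

Let $\theta$ be the first grid point with $|\hat x-x^u|>1$, and let
$\theta=\infty$ if there is none. On a block that starts before $\theta$, the
initial value of $\bar x$ is at most $1+\sup|x^u|$ in norm. Hence
$\bar x_t1_{\{t\le\theta\}}$ and $\hat x_t1_{\{t\le\theta\}}$ have uniformly bounded
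moments of all orders. Compare \eqref{eq:hat} with \eqref{eq:fw}. The moment
inequalities for stochastic integrals and Gronwall's lemma give
\begin{equation}\label{eq:stop}
E\sup_{t_0\le t\le\theta\wedge t_1}|\hat x_t-x_t^u|^p\le C_p\,\tau h^{\kappa p}.
\end{equation}
In particular $P(\theta<\infty)\le C_ph^p$ for every $p\ge2$. This proves
\eqref{eq:app1}.

The Brownian components of $\cC_i\psi(x)$ are those of $\cC_i\id(x)$ multiplied by
$\nabla\psi(x)$. Its jump component is that of $\cC_i\id(x)$ multiplied by
$\nabla\psi(\gamma_e(x))$. Also $\hat x-\bar x=O(h)$ and $2\kappa\ge\kappa+1$. So, by
\eqref{eq:hat}, the martingale integrand of $\psi(\hat x)-\psi(x^u)$ is
\[
\cN\psi(\hat x)-\cN\psi(x^u)+\sum_iI^i\cC_i\psi(\bar x)+O(h^{\kappa+1}).
\]
On $\{t\le\theta\}$, the $L^4$ norm of $\hat x_t-x^u_t$ is at most
$C\tau^{1/4}h^\kappa$ by \eqref{eq:stop}. That of $\bar x_t-x^0_{t_0}$ is at most
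$C\tau^{1/4}$. The functions $\cN\psi$ and $\cC_i\psi$ have polynomially bounded
gradients. Hence, up to $\theta$, the integrand differs from
$\sum_iI^i\cC_i\psi(x^0_{t_0})$ by at most $C\tau^{1/4}h^\kappa$ in $L^2$. After
integration this contributes $C\tau^{3/4}h^\kappa$.

Up to $\theta$, the drift of $\psi(\hat x)-\psi(x^u)$ has $L^2$ norm at most
$Ch^\kappa$. It contributes $C\tau h^\kappa$. By H\"older's inequality, the event
$\{\theta<\infty\}$ contributes at most $Ch^{\kappa+1}\le C\tau h^\kappa$. This
proves \eqref{eq:app2}.
\end{proof}

\begin{thm}\label{thm:dim}\textbf{(The Dimension of the State)}
Assume $(H_3)$ and $(H_4)$. Then $\kappa\in\{0,1,\dots,n+1,\infty\}$, and the
following statements hold. In (i) and (ii), the equation for $\eta$ and the
$\cF$-adapted random function $\Theta$ are the same for all controls, costs and
subfiltrations.

(i) Let $\kappa=\infty$, and let $\dot\eta^u_t=b^{u_t}(\eta^u_t)$ with
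$\eta^u_0=x_0$. There is $\Theta$ such that $x_t^u=\Theta_t(\eta_t^u)$ for every
admissible $u$. The statistic $\eta$ has error zero, so $e_n(\cE)=0$.

(ii) Let $1\le\kappa<\infty$. For every $N\ge1$ there are a controlled ordinary
differential equation in $\R^N$, with solution $\eta^u$, and a random function
$\Theta$ such that
\[
E\Big[1\wedge\sup_{t\le T}|x_t^u-\Theta_t(\eta_t^u)|\Big]\le CN^{-\kappa}
\]
for every admissible $u$. For every cost, $e_N(\cE)\le CN^{-\kappa}$. The constants
do not depend on $N$ or $\cE$.

(iii) Let $0\le\kappa<\infty$. There is $\delta_0>0$ with the following property.
For each $\delta\in(0,\delta_0)$ there is a proper closed linear subspace
$\mathcal B_\delta$ of $\mathcal B$ such that every cost outside $\mathcal B_\delta$
satisfies
\[
e_N\big((\cF_{(t-\delta)^+})_{t\le T}\big)\ge cN^{-\kappa}\qquad\text{for all }N\ge1 .
\]
The constant $c>0$ may depend on the system, the cost and $\delta$.
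\end{thm}

\begin{proof}
\emph{Step 1: the values of $\kappa$.} Let $\kappa\ge1$. The zero set of a symmetry
is invariant under the flows of the $g_j$. By transitivity, a symmetry that
vanishes at one point vanishes everywhere. So the symmetries form a real vector
space of dimension at most $n$. If $\kappa>n+1$, then for each $i$ the fields
$Z_i^1,\dots,Z_i^{n+1}$ are linearly dependent. Their span is then invariant under
$Z\mapsto[Z,b_0]$. It contains every $Z_i^j$, and hence $\kappa=\infty$.

\emph{Step 2: proof of (i).} Let $\Gamma_t^u$ be the flow of $b^{u_t}$. It is
global because these fields have linear growth. Put
$\Psi_t^u=\Gamma^u_t\circ(\Gamma_t^0)^{-1}$. For fixed $t$, the maps
$\Gamma^0_{t-s}\circ\Gamma_s^u\circ(\Gamma_t^0)^{-1}$, $0\le s\le t$, join the
identity to $\Psi_t^u$. They form the flow of the time-dependent field
$\sum_iu^i_s(\Gamma^0_{t-s})_*b_i$.

By Step 1, the span of all the $Z_i^j$ is finite-dimensional and invariant under
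bracketing with $b_0$. It is therefore invariant under $(\Gamma^0_r)_*$. Thus the
time-dependent field above is a symmetry at each time. It follows that
$\Psi_t^u$ preserves each $g_j$ and commutes with almost every $\gamma_e$.
Equivalently, the operator $f\mapsto f\circ\Psi_t^u$ commutes with $\cN$, and
hence with $\cA$. Moreover,
\[
\partial_t\Psi_t^u+(\nabla\Psi_t^u)b_0=b^{u_t}\circ\Psi_t^u .
\]
The map $\Psi^u_t$ is adapted, absolutely continuous in $t$ and smooth in $x$.
It\^o's formula shows that $\Psi_t^u(x_t^0)$ solves \eqref{eq:fw}. Hence
$x_t^u=\Psi^u_t(x_t^0)$.

By transitivity, a diffeomorphism that preserves all the $g_j$ is determined by
its value at one point. Since $\Psi_t^u(\Gamma_t^0x_0)=\eta_t^u$, the map
$\Psi^u_t$ is determined by $(t,\eta_t^u)$. The dependence is continuous on the
set of reachable pairs, because the deterministic controls form a weakly compact
set on which the flows depend continuously. This defines $\Theta$. The assertion
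about the error follows from \eqref{eq:err} below.

\emph{Step 3: proof of (ii).} For $N<q$ the claims hold by enlarging the constants.
For $N\ge q$, apply Lemma \ref{lem:app} on $[0,T]$ with $\lfloor N/q\rfloor$
blocks. This gives the first estimate. The costs are bounded and Lipschitz.
Stability of \eqref{eq:fw}, conditionally on $\cF_t$, therefore gives
\begin{equation}\label{eq:err}
|J_t(u,v)-J_t(u',v)|\le C\,E\big[1\wedge|x_t^u-x_t^{u'}|\ \big|\ \cE_t\big].
\end{equation}
The event $\{\eta_t^u=\eta_t^{u'}\}$ belongs to $\cE_t$, and on it the two states
have the same approximation. So the statistic $\eta$ has error at most
$CN^{-\kappa}$.

\emph{Step 4: the exceptional costs.} We turn to (iii). If $\kappa\ge1$, choose $i$
with $\cC:=\cC_i\ne0$. If $\kappa=0$, choose $v_1,v_2\in U$ with
$\cC:=\cN^{v_1}-\cN^{v_2}\ne0$. In either case there are $f\in C_c^\infty(\R^n)$ and
$x_*\in\R^n$ with $\cC f(x_*)\ne0$.

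Let $\delta<T/3$, and fix $\bar v\in U$ with first coordinate $\bar v^1\ne0$. Let
$v^*=\bar v1_{(2\delta,3\delta]}$. Denote by $c^*(x)$ and $c^0(x)$ the expected costs
on $[\delta,T]$ of the deterministic controls $v^*$ and $0$, starting from $x$ at
time $\delta$. Put $\psi=c^*-c^0$. The derivatives of the stochastic flow have
bounded moments. Hence $(l,\phi)\mapsto\psi$ is a bounded linear map from
$\mathcal B$ to $C_b^3(\R^n)$. Define the closed subspace
\[
\mathcal B_\delta=\{(l,\phi):\cC\psi(x_*)=0\}.
\]

Consider the cost $l(x,v)=v^1f(x)$, $\phi=0$. Then $c^0=0$, and
$\psi(x)/(\delta\bar v^1)$ is the average of $Ef(x_s)$ over
$2\delta\le s\le3\delta$, for the trajectory started from $x$ at time $\delta$. As
$\delta\to0$, this function and its gradient converge boundedly and pointwise to
$f$ and $\nabla f$. Thus $\cC\psi(x_*)/(\delta\bar v^1)\to\cC f(x_*)$. So
$\mathcal B_\delta$ is proper for all $\delta$ below some $\delta_0$.

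Fix such a $\delta$ and a cost outside $\mathcal B_\delta$. The function $\cC\psi$ is
continuous and not identically zero, and the law of $x^0_\delta$ has full support.
By Fatou's lemma, there is $c_0>0$ such that
\begin{equation}\label{eq:pos}
\|\cC\psi(x^0_{\delta-\tau})\|\ge c_0\qquad\text{for all small }\tau>0 .
\end{equation}

\emph{Step 5: a test of the statistic.} Let $S$ be an $N$-dimensional statistic
with error $\eps$. Since $\cE_\delta$ is trivial, $S_\delta$ is a deterministic
continuous map. Suppose that two deterministic histories $u,u'$ have the same
value of $S_\delta$, and put $Y=\psi(x_\delta^u)-\psi(x_\delta^{u'})$.

For $A\in\cF_\delta=\cE_{2\delta}$, the continuation $v^*1_A$ is admissible. The
Markov property gives
\[
J_\delta(u,v^*1_A)-J_\delta(u',v^*1_A)
=E\big[c^0(x^u_\delta)-c^0(x_\delta^{u'})\big]+E[1_AY].
\]
Use this for $A=\{Y>0\}$ and for its complement, and subtract. We find
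\begin{equation}\label{eq:bet}
\|Y\|_1\le2\eps .
\end{equation}
It remains to find two such histories with $\|Y\|_1\ge cN^{-\kappa}$.

\emph{Step 6: the case $\kappa\ge1$.} Divide $[\delta-\tau,\delta]$ into $N$ blocks of
length $h=\tau/N$. Divide each block into $q+2$ equal pieces. Let $v_0$ be a nonzero
multiple of the $i$-th coordinate vector with $\pm v_0\in U$. For
$a\in[-1,1]^{N(q+2)}$, let $u^a$ equal $a_jv_0$ on the $j$-th piece and vanish
before $\delta-\tau$. Apply Lemma \ref{lem:bu} to
\[
a\longmapsto\big(S_\delta(u^a),\eta^{u^a}_\delta\big)\in\R^{N+Nq},
\]
where $\eta$ is constructed for these $N$ blocks. We obtain a point $a$ with at
least $N$ coordinates $\pm1$. The histories $u=u^a$ and $u'=-u$ have the same
value of $S_\delta$, and also the same approximation $\hat x_\delta$.

Subtract the two instances of \eqref{eq:app2}. The primitive $I^i$ changes sign with
$u$, and the other primitives vanish. Hence
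\[
\Big\|Y+2\int_{\delta-\tau}^\delta I^i_t\,\cC\psi(x^0_{\delta-\tau})\,dM_t\Big\|
\le C\tau^{3/4}h^\kappa .
\]
At least $N/(q+2)$ blocks contain a coordinate $\pm1$. The $\kappa$-fold primitive
is injective on the finite-dimensional space of step functions on a block. By
scaling and equivalence of norms, $\int|I^i|^2dt\ge c_1h^{2\kappa+1}$ on each of
these blocks. The It\^o isometry and \eqref{eq:pos} now give
\[
\|Y\|\ge(c_2\tau^{1/2}-C\tau^{3/4})\,h^\kappa ,
\]
where $c_2>0$ and $C$ do not depend on $\tau$, $N$ or $S$. Fix $\tau$ so small that
the factor in parentheses is positive. By \eqref{eq:app1}, we also have
$\|Y\|_4\le Ch^\kappa$. H\"older's inequality yields
\[
\|Y\|_1\ge\|Y\|_2^3\,/\,\|Y\|_4^2\ge c_3N^{-\kappa}.
\]

\emph{Step 7: the case $\kappa=0$.} Divide $[\delta-\tau,\delta]$ into $2N$ equal
pieces. Let $u^a$ equal $\frac12(1+a_j)v_1+\frac12(1-a_j)v_2$ on the $j$-th piece and
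vanish before $\delta-\tau$. Lemma \ref{lem:bu} gives a point $a$ with at least $N$
coordinates $\pm1$ such that $u=u^a$ and $u'=u^{-a}$ have the same value of
$S_\delta$. By It\^o's formula and the bound
$\|x^u_t-x^0_{\delta-\tau}\|_4\le C\tau^{1/4}$ on this interval,
\[
\Big\|Y-\int_{\delta-\tau}^\delta(\cN^{u_t}-\cN^{u'_t})\psi(x^0_{\delta-\tau})\,dM_t\Big\|
\le C\tau^{3/4}.
\]
On at least half of the interval, the integrand is $\pm\cC\psi(x^0_{\delta-\tau})$.
So $\|Y\|\ge c_0(\tau/2)^{1/2}-C\tau^{3/4}$. This is a positive constant for a small
fixed $\tau$. Since $|Y|\le2\sup|\psi|$, the norm $\|Y\|_1$ is also bounded below,
independently of $N$ and $S$.

Steps 6 and 7, together with \eqref{eq:bet}, prove (iii).
\end{proof}

In cases (i) and (ii) the controller knows $\eta^u$. Replace the running cost by
$E[l(\Theta_t(\eta),v)|\cE_t]$ and the terminal cost by
$E[\phi(\Theta_T(\eta))|\cE_T]$. This gives a fully observed problem in the
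filtration $\cE$, with a finite-dimensional state. In case (i) it is equivalent to
the original problem. In case (ii) it changes the cost of every control by at
most $CN^{-\kappa}$.

\begin{exa}
Every value of $\kappa$ allowed by Theorem \ref{thm:dim} occurs. A controlled
diffusion or jump coefficient gives $\kappa=0$. If the noise is $dB_t$ in $\R^n$,
the symmetries are the constant fields. A nonconstant control field then gives
$\kappa=1$. For $1\le j\le n$, the system
\[
dx^1=(u+\sin x^j)\,dt+dB^1,\qquad dx^i=x^{i-1}dt+dB^i\quad(2\le i\le n)
\]
has $Z^i_1=\partial_i$ for $i\le j$, while $Z_1^{j+1}$ is not constant. So
$\kappa=j+1$.

Linear systems with additive Brownian and Poisson noise have $\kappa=\infty$. So does
the system on $\R^3$ with $b_0=0$, control fields $\partial_1$ and
$\partial_2+x^1\partial_3$, and noise fields $\partial_1+x^2\partial_3$ and
$\partial_2$. Its two control fields do not commute, so no change of coordinates
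turns it into a linear system with constant control fields.
\end{exa}

\begin{thebibliography}{99}
\small

\bibitem{AgSa} A. Agrachev and Yu. Sachkov, \emph{Control Theory from the Geometric
Viewpoint}, Springer, 2004.

\bibitem{Ar} Z. Artstein, Linear systems with delayed controls: a reduction,
\emph{IEEE Trans. Automat. Control} 27 (1982).

\bibitem{BaOk} F. Baghery and B. {\O}ksendal, A maximum principle for stochastic
control with partial information, \emph{Stoch. Anal. Appl.} 25 (2007).

\bibitem{BCFP} E. Bandini, A. Cosso, M. Fuhrman and H. Pham, Randomized filtering and
Bellman equation in Wasserstein space for partial observation control problem,
\emph{Stochastic Process. Appl.} 129 (2019).

\bibitem{BoPr} J. Borwein and D. Preiss, A smooth variational principle with
applications to subdifferentiability and to differentiability of convex functions,
\emph{Trans. Amer. Math. Soc.} 303 (1987).

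\bibitem{CMM} M. Chaleyat-Maurel and D. Michel, Des r\'esultats de non existence de
filtre de dimension finie, \emph{Stochastics} 13 (1984).

\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation,
\emph{Manuscripta Math.} 63 (1989).

\bibitem{GoSw} F. Gozzi and A. \'Swi\c{e}ch, Hamilton--Jacobi--Bellman equations for
the optimal control of the Duncan--Mortensen--Zakai equation, \emph{J. Funct. Anal.}
172 (2000).

\bibitem{JaVi} S. Jacka and M. Vidmar, On the informational structure in optimal
dynamic stochastic control, arXiv:1503.02375.

\bibitem{KMZ} C. Karnam, J. Ma and J. Zhang, Dynamic approaches for some
time-inconsistent optimization problems, \emph{Ann. Appl. Probab.} 27 (2017).

\bibitem{Kl} D. Kleinman, Optimal control of linear systems with time-delay and
observation noise, \emph{IEEE Trans. Automat. Control} 14 (1969).

\bibitem{Kr} A. Krener, A decomposition theory for differentiable systems,
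\emph{SIAM J. Control Optim.} 15 (1977).

\bibitem{Ku} H. Kunita, \emph{Stochastic Flows and Jump-Diffusions}, Springer, 2019.

\bibitem{MaYo} J. Ma and J. Yong, \emph{Forward-Backward Stochastic Differential
Equations and Their Applications}, Lecture Notes in Math. 1702, Springer, 1999.

\bibitem{Meng} Q. Meng, Optimal control problem of fully coupled forward-backward
stochastic systems with Poisson jumps under partial information, arXiv preprint,
November 2009.

\bibitem{SaZh} Y. Saporito and J. Zhang, Stochastic control with delayed information
and related nonlinear master equation, \emph{SIAM J. Control Optim.} 57 (2019).

\bibitem{St} M. Stesin, Aleksandrov diameters of finite-dimensional sets and classes
of smooth functions, \emph{Dokl. Akad. Nauk SSSR} 220 (1975).

\bibitem{StVa} D. Stroock and S. R. S. Varadhan, On the support of diffusion processes
with applications to the strong maximum principle, \emph{Proc. Sixth Berkeley Symp.
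Math. Statist. Probab.}, Vol. III, 1972.

\bibitem{SSSM} J. Subramanian, A. Sinha, R. Seraj and A. Mahajan, Approximate
information state for approximate planning and reinforcement learning in partially
observed systems, \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{Wu} Z. Wu, Forward-backward stochastic differential equations with Brownian
motion and Poisson process, \emph{Acta Math. Appl. Sinica} 15 (1999).

\bibitem{Zh} J. Zhou, Viscosity solutions to second order path-dependent
Hamilton--Jacobi--Bellman equations and applications, \emph{Ann. Appl. Probab.} 33
(2023).

\bibitem{ZTZ} J. Zhou, N. Touzi and J. Zhang, Viscosity solutions for HJB equations on
the process space, arXiv:2401.04920.

\end{thebibliography}

\end{document}
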